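# A Short Proof of the Central Limit Theorem for Subgraph Generated Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the central limit theorem for correlated random variables that Chandrasekhar and Jackson developed for subgraph generated models (SUGMs). The proof estimates one sum in two ways and integrates once. It needs no Stein equation and no auxiliary lemmas, and the only limit theorem it cites is Lévy's continuity theorem. Independently of this, we shorten their proofs of identification and of asymptotic normality of the minimum distance estimator, the latter for a wider range of densities. We also show that their normality claim for the direct-count estimator fails as stated.

## 1. Introduction

People often form relationships in groups, and researchers often observe only one network. Inference about network formation must then rely on sums of correlated variables that have no natural ordering in time or space.

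Chandrasekhar and Jackson (2016), henceforth CJ, address this with a central limit theorem in which every pair of variables may be correlated, subject to three aggregate conditions. This is their Theorem 4, which their Appendix C calls the main theorem. Here we prove it in full with the two tools of the textbook proof for independent variables: Taylor's inequality for $e^{ix}$ and Lévy's continuity theorem.

We first review the other routes to the result.

### 1.1. Alternative Proofs

CJ follow Stein (1986) and Ross (2011). They import a lemma that bounds the Wasserstein distance to the normal law. Behind that lemma lie the solution of Stein's equation for an arbitrary Lipschitz function and uniform bounds on the solution and its first two derivatives. CJ add two lemmas on extremal test functions to handle the weak correlations. The multivariate extension by Chandrasekhar, Jackson, McCormick, and Thiyageswaran (2023) is also built on Stein's method. One can instead deduce the theorem from Chen and Röllin (2010, Theorem 2.1), but that result rests on the same analysis of Stein's equation.

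The work closest to ours uses characteristic functions. The idea of showing that $\varphi'(t)+t\varphi(t)$ is small is due to Tikhomirov (1980). The expansion we use is the one Bolthausen (1982) applied to mixing fields, where he concluded with a separate compactness lemma. Röllin (2017) and Eichelsbacher and Rednoß (2021, see their equation (8)) obtain Kolmogorov bounds by solving a differential equation with a perturbed coefficient. The latter also mention the cruder integration that suffices here. These last two papers assume an exact coupling identity or independence outside a neighborhood, which CJ do not.

### 1.2. Our Characteristic Function Approach

The method is thus Tikhomirov's and Bolthausen's. Our observation is that CJ's three conditions directly bound the three error terms in its simplest form. As a result, Stein's equation, its derivative bounds, the probability metrics, and both auxiliary lemmas can be dropped. No compactness or smoothing argument takes their place.

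Section 5 states the theorem, and Appendix B gives the complete proof in four displayed estimates. These two parts can be read on their own.

Sections 2–4 treat CJ's network results. Section 3 derives identification from a product formula. Section 4 gives a counterexample to the normality claim in CJ's Theorem 3. It then extends their Proposition 3, the application for which they developed the central limit theorem.

## 2. Networks Generated by Subgraphs

A network is a set of links on the nodes $\{1,\dots,n\}$. A SUGM specifies disjoint nonempty families $G_1,\dots,G_k$ of nonempty networks, whose members we call *generators*, and a vector $\beta\in[0,1)^k$.

Each $f\in G_\ell$ forms independently with probability $\beta_f:=\beta_\ell$. The researcher sees only the union $g$ of the generators that form, and $\mathrm P_\beta$ denotes its law.

In the links and triangles SUGM, each link is a generator with probability $\beta_L$, and each triangle is a generator with probability $\beta_T$.

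## 3. Identification

**Theorem 1** (CJ, Theorem 1). *In any SUGM, $\beta\ne\beta'$ implies $\mathrm P_\beta\ne\mathrm P_{\beta'}$.*

A given network can be generated in many ways. However, $g$ lies *inside* a given network exactly when no generator reaching outside it forms. Working with this event avoids any accounting of incidental generation. The proof is in Appendix A.

## 4. Estimation and Asymptotics

Consider one large links and triangles network with $\beta_L=b_Ln^{-h_L}$ and $\beta_T=b_Tn^{-h_T}$.

### 4.1. The Direct-Count Estimator

This estimator uses the number $\widetilde S_L$ of links of $g$ that lie in no triangle of $g$. CJ's Theorem 3 asserts, in particular, that

$$
\frac{\widetilde S_L-\binom n2\beta_L}{\sqrt{\binom n2\beta_L(1-\beta_L)}} \tag{4.1}
$$

is asymptotically standard normal.

**Proposition 1.** *The parameters $\beta_L=n^{-3/5}$ and $\beta_T=n^{-8/5}$ satisfy the hypotheses of CJ's Theorem 3, but (4.1) tends to $-\infty$ in probability.*

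CJ's argument compares the counting error with the mean of the count. Normality requires comparing it with the standard deviation. The example, proved in Appendix A, does not contradict consistency or the central limit theorem.

### 4.2. The Minimum Distance Estimator

Let $S_L$ and $S_T$ be the fractions of possible links and triangles present in $g$. Set

$$
\hat\mu=(n^{h_L}S_L,\;n^{h_T}S_T)',\qquad \mu_n(b)=\mathrm E_b[\hat\mu].
$$

The true parameter $b_0$ lies in the interior of a compact square $B\subset[0,\infty)^2$, and $\hat b$ minimizes $\|\hat\mu-\mu_n(b)\|$ over $B$.

Let $H=\begin{pmatrix}1&1\\0&1\end{pmatrix}$ if $h_T=h_L+1$, and $H=I$ otherwise. CJ's normalizing matrix is $V_n=\operatorname{var}(H^{-1}\hat\mu)$.

**Proposition 2.** *If $h_L>1/2$, $h_L+1\le h_T\le3h_L$, and $h_T<3$, then $\hat b\to b_0$ in probability and $V_n^{-1/2}(\hat b-b_0)\rightsquigarrow\mathcal N(0,I)$.*

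CJ's Proposition 3 is the case $h_L>2/3$. Their proof enumerates configurations in third and fourth moments. The proof in Appendix C computes only covariances.

## 5. The Central Limit Theorem for Correlated Random Variables

### 5.1. Affinity Sets

For each $N$, let $(Z_\alpha)_{\alpha\in\Lambda^N}$ be $N$ real, square-integrable random variables with mean zero. Each index $\alpha$ has an *affinity set* $\mathcal A_\alpha\subset\Lambda^N$ containing $\alpha$. Suppressing the dependence on $N$, write

$$
S=\sum_\alpha Z_\alpha,\qquad Y_\alpha=\sum_{\eta\in\mathcal A_\alpha}Z_\eta,\qquad W_\alpha=S-Y_\alpha,\qquad Q=\sum_\alpha Z_\alpha Y_\alpha .
$$

The normalizer is $a_N=\mathrm E[Q]=\sum_{\alpha;\,\eta\in\mathcal A_\alpha}\operatorname{cov}(Z_\alpha,Z_\eta)$, which is assumed positive.

### 5.2. The Theorem

CJ's conditions are:

$$
\sum_{\alpha;\ \eta,\gamma\in\mathcal A_\alpha}\mathrm E\big[|Z_\alpha|Z_\eta Z_\gamma\big]=o(a_N^{3/2}), \tag{5.1}
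$$

$$
\sum_{\alpha,\alpha';\ \eta\in\mathcal A_\alpha,\ \eta'\in\mathcal A_{\alpha'}}\operatorname{cov}(Z_\alpha Z_\eta,Z_{\alpha'}Z_{\eta'})=o(a_N^2), \tag{5.2}
$$

$$
\sum_\alpha\mathrm E\big|W_\alpha\,\mathrm E[Z_\alpha\mid W_\alpha]\big|=o(a_N). \tag{5.3}
$$

The left side of (5.1) equals $\sum_\alpha\mathrm E[|Z_\alpha|Y_\alpha^2]$, and the left side of (5.2) equals $\operatorname{var}(Q)$.

**Theorem 2** (CJ, Theorem 4). *Under (5.1)–(5.3), $S/\sqrt{a_N}\rightsquigarrow\mathcal N(0,1)$.*

CJ also assume that $a_N\to\infty$ and that the standardized third absolute moments are bounded. We use neither assumption.

To see the idea, scale so that $a_N=1$, let $\varphi$ be the characteristic function of $S$, and consider $\sum_\alpha\mathrm E[Z_\alpha e^{itW_\alpha}]$. Condition (5.3) makes this sum nearly zero. Conditions (5.1) and (5.2) make it nearly $-i(\varphi'(t)+t\varphi(t))$. So $e^{t^2/2}\varphi(t)$ is nearly constant.

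## 6. Concluding Remarks

The affinity set theorem can be proved about as briefly as the classical central limit theorem. The proof also gives a finite-sample bound, (B.4), on the characteristic function. Stein's equation remains useful for rates in Wasserstein distance, which CJ's theorem does not assert.

## Appendix A. Proofs of Theorem 1 and Proposition 1

**Proof of Theorem 1.** For any network $g'$, independence gives $\mathrm P_\beta(g\subseteq g')=\prod_{f\not\subseteq g'}(1-\beta_f)>0$, where $f$ ranges over generators. Hence

$$
\frac{\mathrm P_\beta(g=\emptyset)}{\mathrm P_\beta(g\subseteq g')}=\prod_{f\subseteq g'}(1-\beta_f).
$$

Take $g'$ minimal under inclusion among the generators with $\beta_{g'}\ne\beta'_{g'}$. The products for $\beta$ and $\beta'$ have positive factors and differ in exactly one of them, so the laws differ. ∎

The choice of a minimal generator is CJ's. Containment probabilities are a standard tool for random sets (Matheron, 1975).

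**Proof of Proposition 1.** With $m_L=2$ and $m_T=3$ nodes, both types have $m_\ell-h_\ell=7/5\in(0,2)$, as CJ require. Links have no generating classes. Each minimal generating class of a triangle has three members, each meeting it in two nodes. Thus CJ's remaining conditions, their (4.3) and (4.4), both read $8/5<9/5$.

Fix three disjoint groups of $\nu=\lfloor n/3\rfloor$ nodes. For $i$ in the first group and $j$ in the second, call $ij$ *hidden* if the generator $ij$ forms and some generator $ijk$ forms with $k$ in the third group. Different pairs involve disjoint sets of generators. So the number $M$ of hidden pairs is binomial, with mean

$$
\nu^2\beta_L\big(1-(1-\beta_T)^\nu\big)\sim n^{4/5}/27 .
$$

Let $D_L$ be the number of link generators that form. Every link counted by $\widetilde S_L$ formed directly and is not hidden, so $\widetilde S_L\le D_L-M$. The denominator of (4.1) is the standard deviation of $D_L$, which is at most $n^{7/10}$. Therefore (4.1) is at most $O_p(1)-Mn^{-7/10}$, which tends to $-\infty$ in probability. ∎

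## Appendix B. Proof of the Central Limit Theorem

**Proof of Theorem 2.** Divide every $Z_\alpha$ by $\sqrt{a_N}$, so that $\mathrm E[Q]=1$. By (5.1)–(5.3) and $\mathrm E|Q-1|\le\sqrt{\operatorname{var}Q}$, the quantities

$$
\varepsilon_1=\sum_\alpha\mathrm E\big[|Z_\alpha|Y_\alpha^2\big],\qquad \varepsilon_2=\mathrm E|Q-1|,\qquad \varepsilon_3=\sum_\alpha\mathrm E\big|W_\alpha\mathrm E[Z_\alpha\mid W_\alpha]\big|
$$

tend to zero. Let $\varphi(t)=\mathrm E[e^{itS}]$ and $F(t)=\sum_\alpha\mathrm E[Z_\alpha e^{itW_\alpha}]$.

Since $\mathrm E[Z_\alpha]=0$ and $|e^{ix}-1|\le|x|$,

$$
|F(t)|=\Big|\sum_\alpha\mathrm E\big[\mathrm E[Z_\alpha\mid W_\alpha]\,(e^{itW_\alpha}-1)\big]\Big|\le|t|\varepsilon_3. \tag{B.1}
$$

Since $e^{itW_\alpha}=e^{itS}e^{-itY_\alpha}$ and $|e^{-ix}-1+ix|\le x^2/2$,

$$
\big|F(t)-\mathrm E[(S-itQ)e^{itS}]\big|\le t^2\varepsilon_1/2. \tag{B.2}
$$

Replacing $Q$ by $1$ in (B.2) costs at most $|t|\varepsilon_2$. As $S$ is integrable, $\varphi$ is continuously differentiable and $i\,\mathrm E[(S-it)e^{itS}]=\varphi'(t)+t\varphi(t)$. Hence

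$$
|\varphi'(t)+t\varphi(t)|\le|t|\,\delta(t),\qquad\text{where }\ \delta(t)=\tfrac12|t|\varepsilon_1+\varepsilon_2+\varepsilon_3. \tag{B.3}
$$

The derivative of $e^{u^2/2}\varphi(u)$ is $e^{u^2/2}(\varphi'(u)+u\varphi(u))$, and $\varphi(0)=1$. Integrating from $0$ to $t$ gives

$$
\big|\varphi(t)-e^{-t^2/2}\big|\le\delta(t)\,e^{-t^2/2}\int_0^{|t|}ue^{u^2/2}\,du\le\delta(t). \tag{B.4}
$$

Thus $\varphi(t)\to e^{-t^2/2}$ for every $t$. By Lévy's continuity theorem, this pointwise convergence implies $S\rightsquigarrow\mathcal N(0,1)$. ∎

## Appendix C. Proof of Proposition 2

We compare observed counts with direct counts, in the spirit of Hájek (1968). We use two classical facts about increasing functions $X_1,\dots,X_m$ of finitely many independent Bernoulli variables. Their covariances are nonnegative (Harris, 1960). Also, for real $t_j$, Newman (1980) shows that

$$
\Big|\mathrm E\,e^{i\sum_jt_jX_j}-\prod_j\mathrm E\,e^{it_jX_j}\Big|\le\sum_{j\ne k}|t_jt_k|\operatorname{cov}(X_j,X_k). \tag{C.1}
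$$

Write $p=\beta_L$ and $r=\beta_T$. Let $\lambda=\binom n2p$ and $\tau=\binom n3r$, evaluated at $b_0$. The hypotheses give

$$
nr=O(p),\qquad p^3=O(r),\qquad np^2\to0,\qquad \lambda,\tau\to\infty .
$$

A given link and a given triangle are present in $g$ with probabilities

$$
q_L=1-(1-p)(1-r)^{n-2},\qquad q_T=r+(1-r)\big[1-(1-p)(1-r)^{n-3}\big]^3. \tag{C.2}
$$

The second formula holds because the sides of a triangle are independent given that it does not form directly. Note that $q_L\le p+(n-2)r=O(p)$.

Let $K_L,K_T$ count the links and triangles of $g$. Let $D_L,D_T$ count the generators of each type that form. These last two are independent binomials.

### C.1. Covariances

Let $X,X'$ indicate the presence of two subgraphs. Let $C$ be the event that some *shared* generator forms, meaning one that contains a link of each. Then

$$
\operatorname{cov}(X,X')\le\mathrm P(X=X'=1,\ C). \tag{C.3}
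$$

Indeed, switching off the shared generators gives independent indicators $X_0\le X$ and $X_0'\le X'$, which agree with $X,X'$ outside $C$.

*Links.* By (C.3), adjacent links have covariance at most $r$, while disjoint links are independent. So $\operatorname{var}K_L\le\binom n2q_L+6\tau\le\lambda+9\tau$. The same bound holds for $\operatorname{var}(D_L+3D_T)$.

A generator $f$ has covariance $\beta_f(1-q_L)$ with each of its links and zero with other links. Hence $\operatorname{cov}(K_L,D_L+3D_T)=(1-q_L)(\lambda+9\tau)$, and

$$
\operatorname{var}(K_L-D_L-3D_T)\le2q_L(\lambda+9\tau)=o(\lambda). \tag{C.4}
$$

*Triangles.* Node-disjoint triangles are independent. For two distinct triangles that meet, call a triangle generator *inner* if it uses only their nodes. Given the inner generators, the uncovered links among these nodes appear independently, each with probability at most $q_L$. We split according to how many inner generators form.

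- If the triangles share a link, five links are needed. The cases of zero, one, and more inner generators give covariance $O(p^5+rp^2+r^2)$.
- If they share just one node, six links are needed. A shared generator is inner and covers two of them. By (C.3), the cases of one, two, and more inner generators give covariance $O(rp^4+r^2p+r^3)$.

The covariances between distinct triangles therefore sum to

$$
O\big(n^4(p^5+rp^2+r^2)+n^5(rp^4+r^2p+r^3)\big)=o(\tau). \tag{C.5}
$$

In particular, $\operatorname{var}K_T\sim\binom n3q_T$.

### C.2. Normality of the Counts

We claim that the standardized pair $(D_L,K_T)$ converges to $\mathcal N(0,I)$ and that its correlation tends to zero.

Suppose first that $h_T<3h_L$. Then $q_T\sim r$, and Harris's inequality gives $\operatorname{cov}(K_T,D_T)\ge\tau(1-q_T)$. Thus $\operatorname{var}(K_T-D_T)=o(\tau)$, and the claim follows from the normal limit for binomials.

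Suppose next that $h_T=3h_L$. Then $h_T>h_L+1$, so $\tau=o(\lambda)$. A link generator has covariance at most $p(r+q_L^2)=O(r)$ with a triangle containing it, and is independent of other triangles. So $\operatorname{cov}(D_L,K_T)=O(\tau)=o(\sqrt{\lambda\tau})$.

Apply (C.1) to the summands of $D_L$ and $K_T$, with weights $s/\sqrt{\operatorname{var}D_L}$ and $t/\sqrt{\operatorname{var}K_T}$. By the last bound and (C.5), the right side tends to zero. The product on the left is the characteristic function of two independent binomials with the same means and asymptotically the same variances. The claim follows again.

Let $\Gamma=\operatorname{diag}(\sqrt\lambda,\sqrt\tau)$. We have $\hat\mu=(b_{0,L}K_L/\lambda,\ b_{0,T}K_T/\tau)'$, and both $\tau/\lambda$ and $q_T/r$ converge. In either case above, (C.4) also gives $\operatorname{var}(K_L-D_L-3K_T)=o(\lambda)$. Hence

$$
\Gamma(\hat\mu-\mu_n(b_0))\rightsquigarrow\mathcal N(0,\Sigma),\qquad\text{where }\Sigma=\lim\operatorname{var}(\Gamma\hat\mu)\text{ is nonsingular}. \tag{C.6}
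$$

### C.3. Consistency and Normality of the Estimator

Let $\iota=\mathbf 1\{h_T=h_L+1\}$ and $\kappa=\mathbf 1\{h_T=3h_L\}$, so that $\iota\kappa=0$. By (C.2),

$$
\mu_n(b)\to(b_L+\iota b_T,\ b_T+\kappa b_L^3)'
$$

uniformly on $B$, together with first derivatives. Moreover, $\partial\mu_{n,L}/\partial b_T=O(\tau/\lambda)$ uniformly. The limit map is injective and has Jacobian determinant $1$.

By the definition of $\hat b$ and (C.6), $\|\mu_n(\hat b)-\mu_n(b_0)\|\le2\|\hat\mu-\mu_n(b_0)\|\to0$ in probability. Compactness of $B$ now gives consistency.

With probability tending to one, $\hat b$ is interior, and its first-order condition forces $\mu_n(\hat b)=\hat\mu$. Then

$$
\hat\mu-\mu_n(b_0)=J_n(\hat b-b_0),
$$

where $J_n$ averages the Jacobian of $\mu_n$ over the segment from $b_0$ to $\hat b$.

The matrix $\Gamma J_n\Gamma^{-1}$ converges in probability to the invertible matrix $\lim\Gamma H\Gamma^{-1}$. If $\iota=1$, this holds because $J_n\to H$ and $\tau/\lambda$ has a positive limit. If $\iota=0$, its diagonal entries tend to $1$ and its other entries are $O(\sqrt{\tau/\lambda})=o(1)$.

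By (C.6), $\Gamma(\hat b-b_0)$ is therefore asymptotically centered normal, with nonsingular covariance $\lim\Gamma V_n\Gamma$. Thus

$$
(\Gamma V_n\Gamma)^{-1/2}\,\Gamma(\hat b-b_0)\rightsquigarrow\mathcal N(0,I).
$$

This vector differs from $V_n^{-1/2}(\hat b-b_0)$ by a deterministic orthogonal matrix. The orthogonal group is compact and preserves $\mathcal N(0,I)$, so the result follows. ∎
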